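# Adaptive Measurements of Log-Concave Vectors and the Sample Complexity of Bandit-based Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit-based algorithms for maximum inner product search (MIPS) save work by adapting to the distribution of the data. We ask how much could be saved on log-concave data by adapting to the entire joint distribution, including nonlinear dependence between targets. Our main result is a dimension-free inequality: $k$ exact, adaptively chosen linear measurements of an isotropic log-concave vector explain at most $Ck$ units of its variance, where $C$ is an absolute constant. Hence, under any log-concave prior, $\lceil Ck\rceil$ principal components give a mean squared error no larger than that of any adaptive nonlinear scheme with $k$ linear measurements. We apply the inequality to MIPS without preprocessing, with an unlimited supply of i.i.d., jointly log-concave coordinates. Among algorithms that are $\delta$-correct under a kurtosis bound, the optimal sample complexity as $\delta\to0$ is $\Theta(H\ln(1/\delta))$ on every such instance with $H\ge Cn\ln^2 n$. Here $n$ is the number of targets, and $H$ depends only on the first two moments of the data.

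## 1 INTRODUCTION

Maximum inner product search (MIPS) asks which of $n$ targets in $\mathbb R^d$ has the largest inner product with a query. Bandit-based algorithms answer by reading only some of the entries (Liu et al., 2019; Tiwari et al., 2024). They regard the entries at a random coordinate as random variables $Q,V_1,\dots,V_n$, and solve a best arm identification (BAI) problem with means $\mu_i=\mathbb E[QV_i]$.

Sasaki and Okajima (2026) showed that the search becomes cheaper when each confidence interval adapts to its own target. Their intervals cover all log-concave variables, with constants that depend on no parameter of the distribution. This raises the question of how far adaptation can go. Targets are read at shared coordinates, so an algorithm could also learn their joint distribution. It could then predict unread entries by nonlinear rules, and choose each read in light of the earlier ones.

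For Gaussian data the limit is clear. Conditional means are linear, and one read removes exactly one direction of uncertainty. For log-concave data, a read can move the conditional mean nonlinearly. It can also *enlarge* the conditional covariance in other directions, which later reads might exploit. For data that merely have light tails there is no limit at all, since one linear measurement can determine a whole vector of independent signs.

In this paper, we prove that log-concavity restores the Gaussian limit up to an absolute constant. If $Z$ is an isotropic log-concave vector in any dimension, and $\mathcal F$ records $\tau$ adaptive linear measurements, then

$$\mathbb E\,\big|\mathbb E[Z\mid\mathcal F]\big|^2\le C\,\mathbb E[\tau].$$

The proof shows that a central section of a log-concave measure has nearly the same covariance as the measure itself, in Hilbert–Schmidt norm. A bounded potential function then prevents these changes from compounding.

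Our contributions are as follows.

- We prove the inequality above. It implies that principal components are optimal for mean squared error under every log-concave prior, up to a constant factor in the number of linear measurements.
- We derive a lower bound for MIPS without preprocessing at every jointly log-concave instance, with arbitrary covariance. The coordinates are i.i.d. and unlimited in number, and the algorithm must remain correct under bounded reweightings of the instance.
- We show that the bound is tight up to an absolute constant as $\delta\to0$, provided that its complexity parameter satisfies $H\ge Cn\ln^2n$. In this regime, the first two moments determine the sample complexity.

## 2 RELATED WORK

**Bandit-based MIPS algorithms** BoundedME (Liu et al., 2019) and BanditMIPS (Tiwari et al., 2024) use a known range or variance proxy. LUCB-MB (Sasaki and Okajima, 2026) replaces these by moment boundedness and can also use stored norms. Their analyses treat the targets one at a time.

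**BAI with dependent arms** Saad et al. (2023) study bounded or Gaussian arms observed jointly, and adapt to the variances of pairwise differences. They leave open a sharper lower bound for more general distributions with arbitrary covariance. Theorem 9 gives one for log-concave distributions. Its outer structure is the usual change of measure (Kaufmann et al., 2016), combined with optimal design as in linear bandits (Fiez et al., 2019). The new ingredient is the bound on the information in each read.

**Adaptive linear measurements** Adaptivity and nonlinear decoding do not help on average for Gaussian and related rotation-invariant priors (Wasilkowski and Woźniakowski, 1984). Gribonval et al. (2012) show that several i.i.d. priors, including the Laplace prior, are poorly suited to compressed sensing with Gaussian measurements. To our knowledge, a bound of order $k$ for all log-concave priors is new even for nonadaptive measurements.

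**Log-concave measures** Following a posterior covariance through a potential function is the central idea of stochastic localization (Eldan, 2013), where resolvent potentials also appear (Lee and Vempala, 2018). That process observes the vector through Gaussian noise, whereas our measurements are exact and chosen by an adversary. We use the variance bound for quadratic forms of Letwin (2026), which extends the thin-shell theorem (Klartag and Lehec, 2025; Chen and Klartag, 2026).

## 3 ADAPTIVE MEASUREMENTS OF LOG-CONCAVE VECTORS

In this section, we state the main inequality and the three lemmas behind it. All proofs are in the Supplementary Material. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A law is *log-concave* if it has a log-concave density on some affine subspace. It is *isotropic* if it has mean zero and covariance $I$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

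**Definition 1.** *A measurement procedure for a random vector $Z$ chooses vectors $u_1,u_2,\dots$ and observes each $\langle u_s,Z\rangle$ exactly. Each choice, and the decision to stop, is a measurable function of the earlier observations and of a seed independent of $Z$. We write $\tau\ge0$ for the number of measurements, and $\mathcal F$ for the $\sigma$-field generated by the seed and the observations.*

The first lemma is not ours. Because its source is a recent preprint, Section A reproduces the argument from published ingredients.

**Lemma 2.** (Letwin, 2026) *If $Z$ is isotropic and log-concave and $B\succeq0$, then $\mathrm{Var}\langle BZ,Z\rangle\le8\|B\|_{\rm HS}^2$.*

Lemma 2 directly controls conditioning on an event of constant probability. The next lemma extends this control to central hyperplanes, which have probability zero.

**Lemma 3.** *Let $Z$ be isotropic and log-concave, let $|u|=1$, and let $J$ be the closed interval between the quartiles of $y=\langle u,Z\rangle$. Condition $Z$ on $y<\min J$, on $y>\max J$, or on $y=t$ for some $t\in J$. The conditional mean $b$ and covariance $A'$ satisfy*

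$$|b|\le C,\qquad \|A'-I\|_{\rm HS}\le C.$$

*In the third case, $v^TA'v\ge c$ for every unit vector $v\perp u$.*

After several measurements the posterior is no longer isotropic, and Lemma 3 bounds only the *relative* change of its covariance. The potential $\Psi(A)=\mathrm{tr}(I+A)^{-1}$ responds to relative changes in a way that is uniform in $A$.

**Lemma 4.** *For symmetric matrices $A\succeq0$ and $\Xi\succeq-I$,*

$$\Psi(A+A^{1/2}\Xi A^{1/2})\le\Psi(A)-\mathrm{tr}\big(A(I+A)^{-2}\,\Xi\big)+4\|\Xi\|_{\rm HS}^2.$$

These lemmas yield our main result.

**Theorem 5.** *Let $Z$ be an isotropic log-concave vector in any dimension. For any measurement procedure with $\mathbb E[\tau]<\infty$, the posterior mean $m=\mathbb E[Z\mid\mathcal F]$ and covariance $A=\mathrm{Cov}(Z\mid\mathcal F)$ satisfy*

$$\mathbb E|m|^2+\mathbb E\,\mathrm{tr}\big((A-I)^2(I+A)^{-1}\big)\le C\,\mathbb E[\tau].$$

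The first term is the variance explained by the measurements. The second shows that, for $\varepsilon\le1$, on average only $O(\mathbb E[\tau]/\varepsilon^2)$ eigenvalues of $A$ leave $[1-\varepsilon,1+\varepsilon]$.

**Corollary 6.** *Let $X$ be log-concave with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For any measurement procedure with $\mathbb E[\tau]\le k$ and any $\mathcal F$-measurable estimator $\hat X$,*

$$\mathbb E|X-\hat X|^2\ge\sum_{j>\lceil Ck\rceil}\lambda_j.$$

The right-hand side is the error of linear reconstruction from the first $\lceil Ck\rceil$ principal components.

**Example** For a Gaussian $Z$ and linearly independent measurements, $\mathbb E|m|^2=\mathbb E[\tau]$. For two independent centered standard exponentials, measuring their difference gives $\mathbb E|m|^2=3/2$, so nonlinear prediction does help. For $Z$ uniform on $\{\pm1\}^r$, the single measurement $\sum_i2^iZ_i$ gives $\mathbb E|m|^2=r$. Thus moment boundedness cannot replace log-concavity in Theorem 5.

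## 4 SAMPLE COMPLEXITY OF MIPS

In this section, we apply Theorem 5 to MIPS. We first give the model and the lower bound, and then an algorithm that shows when the bound is tight.

### 4.1 Setting

The coordinates $(Q^{(j)},V^{(j)})\in\mathbb R\times\mathbb R^n$, $j=1,2,\dots$, are i.i.d. copies of $(Q,V)$, with $n\ge2$ and $\mathbb E[Q^2]>0$. The algorithm knows the law of $Q$ and sees every $Q^{(j)}$ for free. A *read* reveals one entry $V_i^{(j)}$, and coordinates may be revisited. The case $Q\equiv1$ is BAI with jointly observed arms.

An algorithm is *$\delta$-correct* on a law if it returns a target of nonmaximal mean with probability at most $\delta$. Sample complexity is measured on laws with a unique best target $i^*$, and we write $\Delta_i=\mu_{i^*}-\mu_i$.

**Definition 7.** *Let $\Sigma$ be the covariance of the residual of $V$ after linear regression on $(1,Q)$. With $e_i$ the standard basis vectors, set*

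$$x_i=\frac{\sqrt{\mathbb E[Q^2]}}{\Delta_i}\,\Sigma^{1/2}(e_i-e_{i^*}),\qquad H=\min\{\mathrm{tr}\,M:\ M\succeq x_ix_i^T\text{ for all }i\ne i^*\}.$$

The value $H$ depends only on the Gram matrix of the $x_i$, and $|x_i|^2\le H$. If $\Sigma$ is diagonal, $H$ is within a factor of two of $\mathbb E[Q^2]\sum_i\Sigma_{ii}/\Delta_i^2$, where $\Delta_{i^*}=\min_{i\ne i^*}\Delta_i$. If $\Sigma$ has rank $r$, then $H\le r\max_i|x_i|^2$ regardless of $n$.

Our algorithm is correct under the following assumption.

**Assumption 8.** *Every linear combination $\xi$ of $QV_1,\dots,QV_n,Q,Q^2$ satisfies $\mathbb E(\xi-\mathbb E\xi)^4\le\kappa(\mathrm{Var}\,\xi)^2$.*

Quadratic polynomials of log-concave vectors satisfy this with an absolute constant (Carbery and Wright, 2001). Reweighting a law by a density in $[1/2,3/2]$ multiplies the constant by at most 96. We fix an absolute constant $\kappa\ge3$ that covers all such reweightings of log-concave laws.

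### 4.2 Lower Bound

**Theorem 9.** *Let the law $P$ of $(Q,V)$ be log-concave with a unique best target, and let $\delta\le1/16$. Let $T$ be the expected number of reads of an algorithm under $P$. The algorithm may even read any linear combination of the entries of one $V^{(j)}$ at unit cost.*

*(i) Suppose that it is $\delta$-correct on every law that has the same law of $Q$ and a density in $[1/2,3/2]$ with respect to $P$. Then*

$$T\ge\big(cH-Cn\ln^2(2+H)\big)\ln(1/\delta).$$

*(ii) Suppose that $Q$ is constant and that the algorithm is $\delta$-correct on every log-concave law with this $Q$. Then*

$$T\ge\big(cH-Cn\sqrt{1+H}\big)\ln(1/\delta).$$

The algorithm may be designed with full knowledge of $P$. By part (ii), for constant $Q$ and $H\ge Cn^2$, even a promise of exact log-concavity does not reduce the cost below order $H\ln(1/\delta)$.

### 4.3 A Matching Algorithm

The algorithm uses only linear prediction, and it is assembled from known tools. These are verification of a guessed answer (Karnin, 2016), multilevel control variates (Schaden and Ullmann, 2020), determinantal subset selection (Dereziński et al., 2020), and interleaving of independent runs (Chen and Li, 2015).

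For vectors $x_i$ and weights $w_i\ge0$, let $\mathrm{DPP}(w)$ draw a set $S$ with probability proportional to $\det(\langle x_i,x_k\rangle)_{i,k\in S}\prod_{i\in S}w_i$. Section E shows that some optimal matrix in Definition 7 satisfies $M^2=\sum_iw_ix_ix_i^T$. We call such weights *optimal*. Below, $\gamma$ is a sufficiently large absolute integer.

**Algorithm 1** Trial$(N,\eta)$

1. Read $N$ fresh coordinates in full. Regress $V$ on $(1,Q)$ to obtain coefficient vectors $\hat a,\hat b$ and the residual covariance $\hat\Sigma$.
2. Set $\hat\mu=\hat a\,\mathbb E[Q]+\hat b\,\mathbb E[Q^2]$ and $h=\arg\max_i\hat\mu_i$, rejecting in case of a tie. Compute the plug-in gaps $\hat\Delta_i$, vectors $\hat x_i$, and optimal weights $w$.
3. Define $X=QV-\hat a(Q-\mathbb EQ)-\hat b(Q^2-\mathbb EQ^2)$, and $Y_i=(X_i-X_h)/\hat\Delta_i$ for $i\ne h$.
4. Repeat independently $R=\lceil48\kappa\ln(n/\eta)\rceil$ times:
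   - For $l\ge1$, draw $S_l\sim\mathrm{DPP}(4^{-l}w)$ using the $\hat x_i$, and let $U_l=\bigcup_{l'\ge l}S_{l'}$. Let $U_0$ contain all $i\ne h$.
   - For $l\ge1$, let $\beta_{i,l}$ be least-squares coefficients of $\hat x_i$ on $\{\hat x_k:k\in U_l\}$. Let $\beta_{i,0}=e_i$.
   - For each nonempty $U_l$, observe $(Y_k)_{k\in U_l}$ at $\gamma2^l$ fresh coordinates, with average $\bar Y^{l}$.
   - Set $\xi_i=\sum_{l\ge0}\langle\beta_{i,l}-\beta_{i,l+1},\bar Y^{l}\rangle$.
5. Accept $h$ if, for every $i\ne h$, fewer than $R/(8\kappa)$ repetitions have $\xi_i\ge0$.

The full algorithm interleaves trials $s=1,2,\dots$ on disjoint coordinates, with $N=s\lceil\sqrt{\ln(1/\delta)}\rceil$ and $\eta=2^{-s}\delta$. Trial $s$ receives one of every $2^s$ time slots, and each slot allows one read. The first accepted target is returned.

### 4.4 Theoretical Analysis

**Theorem 10.** *The algorithm is $\delta$-correct on every law satisfying Assumption 8. On every log-concave law with a unique best target, its expected number of reads $T_\delta$ satisfies*

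$$\limsup_{\delta\to0}\frac{T_\delta}{\ln(1/\delta)}\le C(H+n).$$

If $H\ge Cn\ln^2n$ for a large enough $C$, the subtracted term in Theorem 9(i) is at most $cH/2$. The two theorems therefore combine as follows.

**Corollary 11.** *Let $(Q,V)$ be log-concave with a unique best target and $H\ge Cn\ln^2n$. Among algorithms that are $\delta$-correct under Assumption 8, the infimum of $\limsup_{\delta\to0}T_\delta/\ln(1/\delta)$ lies between $cH$ and $CH$.*

Such an instance is as hard, up to an absolute constant, as the Gaussian instance with the same mean and covariance. Adapting to the covariance can save a large factor. Adapting to any further feature of the distribution saves at most a constant factor.

## 5 LIMITATIONS

The MIPS results concern an unlimited supply of i.i.d. coordinates. They do not cover a fixed $d$ at which exact evaluation becomes cheaper than sampling. They also exclude preprocessing, because the alternatives used in Theorem 9 may change $\mathbb E[V_i^2]$. In particular, they do not limit the gain that LUCB-MB obtains from stored norms.

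We do not prove matching bounds for $H<Cn\ln^2n$, and Theorem 10 is asymptotic in $\delta$. The absolute constants are large, and we report no experiments. The best constant in Theorem 5 is open.

## 6 CONCLUSION

We proved that each adaptive linear measurement of an isotropic log-concave vector explains, on average, a bounded amount of variance in every dimension. For MIPS without preprocessing on i.i.d. log-concave coordinates, the first two moments therefore determine the high-confidence sample complexity up to a constant, in the regime of Corollary 11.

---

# Supplementary Material

## A THE PROPERTIES OF LOG-CONCAVE VECTORS

### A.1 Standard Facts

Marginals of log-concave functions are log-concave (Prékopa, 1973). Log-concave laws are closed under affine maps and under conditioning on a half-space or on a linear functional.

If a real variable $y$ has a log-concave density $p$ and standard deviation $\sigma$, then

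$$\frac1{\sqrt{12}\,\sigma}\le\|p\|_\infty\le\frac1\sigma,\qquad \mathbb P(|y-\mathbb Ey|>t\sigma)\le e^{1-t}.\tag{1}$$

Isotropic log-concave densities in the plane are bounded by an absolute constant. See Lovász and Vempala (2007) for these bounds. Since $p$ composed with the quantile function is concave, we also have

$$p(t)\ge\|p\|_\infty\min\{\mathbb P(y\le t),\mathbb P(y\ge t)\}.\tag{2}$$

### A.2 A Proof for Lemma 2

This is the argument of Letwin (2026). By continuity, we may take $B\succ0$. We may also convolve $Z$ with a small Gaussian, restrict it to a large ball, and make it isotropic again, since fourth moments converge under these approximations. So assume that $Z\in\mathbb R^r$ has density $e^{-\rho}$ on a bounded convex set, with $\rho$ convex and all its derivatives bounded.

Under these conditions there is a smooth convex $\psi$ on $\mathbb R^r$ such that $\nabla\psi$ pushes the probability measure $\nu=e^{-\psi}dx$ to the law of $Z$. Its Hessian $G$ is positive definite and bounded (Klartag, 2014, Theorem 1), and

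$$\ln\det G=\rho(\nabla\psi)-\psi.$$

Write subscripts for derivatives and $\psi^{ij}$ for the entries of $G^{-1}$, and sum over repeated indices. Differentiating the equation once shows that

$$\mathcal Lf:=\psi^{ij}f_{ij}-\rho_j(\nabla\psi)f_j=e^\psi\partial_i(e^{-\psi}\psi^{ij}f_j).$$

Differentiating it twice gives

$$\mathcal LG=-G+G\,\nabla^2\rho(\nabla\psi)\,G+R,\qquad R_{kl}=\psi^{ia}\psi^{jb}\psi_{ijk}\psi_{abl}.$$

Let $F=\mathrm{tr}(BGBG)$ and $D=\psi^{ab}\mathrm{tr}(BG_aBG_b)\ge0$. At a given point, choose linear coordinates in which $G=I$ and $B=\mathrm{diag}(b_i)$. By the symmetry of third derivatives,

$$\mathrm{tr}(BGBR)=\sum_{i,j,k} b_k^2\psi_{ijk}^2\ge\sum_{i,j,k} b_ib_j\psi_{ijk}^2=D.$$

Since $\nabla^2\rho\succeq0$, it follows that $\mathcal LF=2\,\mathrm{tr}(BGB\,\mathcal LG)+2D\ge4D-2F$.

To integrate this, take a smooth nonincreasing $\zeta$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. The functions $\chi_k=\zeta(\psi/k)$ have compact support, and

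$$\mathcal L\chi_k=k^{-1}\zeta'(\psi/k)\,\mathcal L\psi+k^{-2}\zeta''(\psi/k)\,\psi^{ij}\psi_i\psi_j.$$

The function $\mathcal L\psi=r-\rho_j\psi_j$ is bounded. Integrating it by parts against $\int_{\psi/k}^\infty|\zeta''|$ gives $\int|\zeta''(\psi/k)|\psi^{ij}\psi_i\psi_j\,d\nu=O(k)$. Hence $\int|\mathcal L\chi_k|\,d\nu\to0$. As $F$ is bounded, $\int\chi_k\mathcal LF\,d\nu=\int F\mathcal L\chi_k\,d\nu\to0$, and so $\int D\,d\nu\le\frac12\int F\,d\nu$.

The inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}_\nu f\le\int\psi^{ab}f_af_b\,d\nu$. Apply it to the entries of $B^{1/2}GB^{1/2}$, noting that $\int G\,d\nu=\mathbb E[ZZ^T]=I$. This gives $\int F\,d\nu-\mathrm{tr}B^2\le\int D\,d\nu$, and therefore $\int F\,d\nu\le2\,\mathrm{tr}B^2$.

Finally, let $Y=B^{1/2}\nabla\psi$ under $\nu$. Barthe and Klartag (2020, Proposition 10) prove that, for log-concave $Y$ and smooth $f$ with $f,\nabla f\in L^2$ and $\mathbb E\nabla f(Y)=0$,

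$$\mathrm{Var}f(Y)\le\sum_i\sup\big\{(\mathbb E[f_i(Y)g(Y)])^2:\ g\text{ smooth},\ \mathbb E|\nabla g(Y)|^2\le1\big\}.$$

Integration by parts gives $\mathbb E[Yg(Y)]=\mathbb E[B^{1/2}GB^{1/2}\nabla g(Y)]$. Taking $f(y)=|y|^2$ and using Cauchy–Schwarz, we obtain $\mathrm{Var}|Y|^2\le4\int F\,d\nu\le8\,\mathrm{tr}B^2$. □

## B A PROOF FOR LEMMA 3 (CENTRAL SECTIONS)

It suffices to prove $|b|\le C$ and

$$|\mathrm{tr}\,B(A'+bb^T-I)|\le C\|B\|_{\rm HS}\quad\text{for all }B\succeq0.\tag{3}$$

Indeed, taking $B$ to be the positive and negative parts of $A'+bb^T-I$ then bounds $\|A'-I\|_{\rm HS}$.

Conditioning on an event of probability $1/4$ changes the mean of any function by at most twice its standard deviation. Applied to linear functions and, through Lemma 2, to $\langle Bz,z\rangle$, this settles the first two cases.

For the third case, let $p$ be the density of $y$ and let $\nu_t$ be the law of $Z$ given $y=t$. By (1), $p\le1$, so $J$ has length at least $1/2$.

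**Step 1.** We claim that every convex set $D$ with $\mathbb P(Z\in D)\ge15/16$ satisfies

$$\nu_t(D)\ge p(t)\nu_t(D)\ge1/20\qquad(t\in J).\tag{4}$$

The function $t\mapsto p(t)\nu_t(D)$ is log-concave by Prékopa's theorem. It has mass at least $3/16$ on each side of any $t\in J$. After normalization, its variance is at most $16/15$. By (1) and (2), its value at $t$ is at least $\frac3{16}(12\cdot\frac{16}{15})^{-1/2}>\frac1{20}$. Taking $D$ to be the whole space also gives $p(t)\ge1/20$.

**Step 2.** For a unit vector $v$, apply (4) to $D=\{|\langle v,z\rangle|\le4\}$. Under $\nu_t$, the variable $\langle v,Z\rangle$ is either constant or has a log-concave density with supremum at least $1/160$. Its standard deviation is thus at most 160. By Chebyshev's inequality, its mean lies within $160\sqrt{20}$ of $[-4,4]$. Hence $|b|\le C$ and $A'\preceq CI$.

If $v\perp u$, the pair $(y,\langle v,Z\rangle)$ is isotropic and has density at most $C$. The conditional density of $\langle v,Z\rangle$ is then at most $20C$, so $v^TA'v\ge c$ by (1).

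**Step 3.** Let $F$ be a convex function with $\mathbb EF(Z)=0$ and $\mathrm{Var}F(Z)\le1$. Let $F_t$ and $s_t$ be its mean and standard deviation under $\nu_t$. We claim that

$$|F_t|\le34+5s_t\qquad(t\in J).\tag{5}$$

By (4), $\nu_t(F\le4)\ge1/20$. Chebyshev's inequality then gives $F_t\le4+\sqrt{20}\,s_t$.

For the lower bound, put $\ell=F_t+2s_t$. We may assume $\ell\le4$. The epigraph of $F$ is convex, so

$$\phi(t',\ell')=p(t')\,\nu_{t'}(F\le\ell')$$

is jointly log-concave by Prékopa's theorem. Chebyshev's inequality gives $\phi(t,\ell)\ge\frac34p(t)\ge\frac3{80}$. Choose an endpoint $t_1$ of $J$ with $|t-t_1|\ge1/4$. By (4), $\phi(t_1,4)\ge\frac3{80}$.

Therefore $\phi\ge\frac3{80}$ on the segment from $(t,\ell)$ to $(t_1,4)$. On its first half, the second coordinate is at most $(\ell+4)/2$. Since $\phi$ is nondecreasing in that coordinate, integrating over $t'$ gives

$$\mathbb P\Big(F(Z)\le\frac{\ell+4}2\Big)\ge\frac3{80}\cdot\frac18.$$

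Chebyshev's inequality under the original law now gives $(\ell+4)/2\ge-\sqrt{640/3}$. Thus $\ell\ge-34$, which proves (5).

**Step 4.** Take the convex function $F(z)=\langle Bz,z\rangle$. Its standard deviation under the original law is at most $\sqrt8\|B\|_{\rm HS}$.

Under $\nu_t$, write $Z=b+A'^{1/2}Z'$, with $Z'$ isotropic and log-concave on the range of $A'$. By Lemma 2 and Step 2, the standard deviation of $F$ under $\nu_t$ is at most

$$2|A'^{1/2}Bb|+\sqrt8\,\|A'^{1/2}BA'^{1/2}\|_{\rm HS}\le C\|B\|_{\rm HS}.$$

Applying (5) after centering and rescaling $F$ gives (3). □

## C A PROOF FOR THEOREM 5 (THE MEASUREMENT INEQUALITY)

### C.1 Proof of Lemma 4

Split $\Xi=\Xi_1+\Xi_2$ spectrally, with $\Xi_2$ carrying the eigenvalues below $-1/2$. Then $\Xi_2\preceq0$, and its rank is at most $4\|\Xi_2\|_{\rm HS}^2$. Put

$$D=A^{1/2}\Xi_1A^{1/2},\qquad A_1=A+D\succeq A/2,\qquad A_2=A+A^{1/2}\Xi A^{1/2}\succeq0.$$

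The matrix $(I+A_2)^{-1}-(I+A_1)^{-1}$ is at most $I$, and its rank is at most that of $\Xi_2$. Hence $\Psi(A_2)\le\Psi(A_1)+4\|\Xi_2\|_{\rm HS}^2$.

With $R=(I+A)^{-1}$, the resolvent identity gives

$$(I+A_1)^{-1}=R-RDR+RD(I+A_1)^{-1}DR.$$

We have $A^{1/2}(I+A_1)^{-1}A^{1/2}\preceq2I$ and $A^{1/2}R\preceq I/2$. So the last term has trace at most $\frac12\|\Xi_1\|_{\rm HS}^2$. Finally, $\mathrm{tr}(RDR)=\mathrm{tr}(AR^2\Xi_1)\ge\mathrm{tr}(AR^2\Xi)$. Adding the bounds proves the lemma. □

### C.2 Proof of Theorem 5

Let $r$ be the dimension, and condition on the seed.

**Step 1.** We split each measurement into elementary steps. Suppose that the procedure requests $y=\langle u,Z\rangle$. If $y$ is constant under the current posterior, no step is needed.

Otherwise, let $J$ be the interquartile interval of $y$ under that posterior. One step reveals the exact value of $y$ if $y\in J$. If $y\notin J$, it reveals only the side of $J$ on which $y$ lies. We repeat with the updated posterior until the exact value is revealed.

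Every posterior is log-concave. The intermediate outcomes are functions of $y$ and the past, so the final $\sigma$-field is still $\mathcal F$. Each step completes its measurement with conditional probability $1/2$. The total number $\sigma$ of steps therefore satisfies $\mathbb E[\sigma]\le2\,\mathbb E[\tau]$.

**Step 2.** Let $A_s$ be the posterior covariance after $s$ steps. Make this posterior isotropic on its affine hull. In these coordinates, let $b$ and $I+\Xi$ be the mean and covariance after the next step, and extend $\Xi$ by zero off the range of $A_s$. Then

$$A_{s+1}=A_s+A_s^{1/2}\Xi A_s^{1/2},\qquad \Xi\succeq-I.$$

Lemma 3 gives $|b|\le C$ and $\|\Xi\|_{\rm HS}\le C$. The law of total variance gives $\mathbb E[\Xi\mid\text{past}]=-\mathbb E[bb^T\mid\text{past}]$. Since $A_s(I+A_s)^{-2}\preceq I/4$, Lemma 4 yields

$$\mathbb E[\Psi(A_{s+1})\mid\text{past}]\le\Psi(A_s)+\mathbb E\big[\tfrac14|b|^2+4\|\Xi\|_{\rm HS}^2\,\big|\,\text{past}\big]\le\Psi(A_s)+C.$$

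**Step 3.** The potential lies in $[0,r]$ and starts at $r/2$. Optional stopping gives $\mathbb E\Psi(A)\le r/2+C\,\mathbb E[\tau]$ for the final covariance $A$. Summing the identity

$$\frac4{1+\lambda}-2=(1-\lambda)+\frac{(\lambda-1)^2}{1+\lambda}$$

over the eigenvalues of $A$, we obtain

$$4\Psi(A)-2r=(r-\mathrm{tr}A)+\mathrm{tr}\big((A-I)^2(I+A)^{-1}\big).$$

Take expectations, and use $r-\mathbb E\,\mathrm{tr}A=\mathbb E|m|^2$. □

### C.3 Proof of Corollary 6

Restrict to the affine hull of the support, and write $X=\mathbb EX+\Lambda^{1/2}Z$ with $\Lambda=\mathrm{diag}(\lambda_j)$ and $Z$ isotropic. The matrix $B=\mathbb E[mm^T]$ satisfies $0\preceq B\preceq I$, and $\mathrm{tr}B\le Ck$ by Theorem 5. The least possible error is $\sum_j\lambda_j(1-B_{jj})$, which is at least $\sum_{j>\lceil Ck\rceil}\lambda_j$. □

## D A PROOF FOR THEOREM 9 (THE LOWER BOUND)

Rescale $Q$ so that $\mathbb E[Q^2]=1$, which leaves $H$ unchanged. Write $V=a+bQ+LZ$, where $Z\in\mathbb R^r$ is isotropic and uncorrelated with $Q$, the pair $(Q,Z)$ is log-concave, and $r\le n$. We may take $x_i=L^T(e_i-e_{i^*})/\Delta_i$.

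Let $\Lambda=\ln(1/\delta)$. We may assume $4T\le H\Lambda$, since otherwise there is nothing to prove.

**Step 1: the alternatives.** Let $J$ be the interquartile interval of $Q$, or its single value if $Q$ is constant. By Lemma 3, the matrix $A_t=\mathrm{Cov}(Z\mid Q=t)$ satisfies $cI\preceq A_t\preceq CI$ for $t\in J$. Define

$$\phi(t)=\mathrm{sign}(t)\mathbf 1_J(t),\qquad W=Z-\mathbb E[Z\mid Q],\qquad K=\mathbb E[Q\phi(Q)A_Q].$$

We have $\mathbb E[|Q|\mathbf 1_J(Q)]\ge1/128$. Indeed, if $Q$ has standard deviation at least $1/4$, then (1) gives $\mathbb P(|Q|\le1/32)\le1/4$. Otherwise $|Q|\ge0.4$ on $J$, by Chebyshev's inequality. Hence $K\succeq cI$.

For $|\theta|\le c$, put $U=\phi(Q)\langle\theta,W\rangle$. Given $Q$, this variable is centered and log-concave, with variance at most $C|\theta|^2$. Define $dP_\theta=(1+s)\,dP$ as follows.

- In case (i), let $\tilde U$ be $U$ clipped to $[-1/4,1/4]$, and set $s=\tilde U-\mathbb E[\tilde U\mid Q]$.
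- In case (ii), set $s=e^U/\mathbb E[e^U]-1$.

In both cases $\mathbb E[s\mid Q]=0$, and the algorithm is $\delta$-correct on $P_\theta$. The tail bound in (1) gives

$$\mathbb E[(s-U)^2\mid Q]\le\varrho^2,\qquad \varrho=\begin{cases}Ce^{-c/|\theta|}&\text{in case (i)},\\ C|\theta|^2&\text{in case (ii)}.\end{cases}$$

Let $g(x)=x-\ln(1+x)$. In case (ii), the same tail bound gives $\mathbb E[s^4]\le C|\theta|^4$ and $\mathbb E[g(s)^2]\le C|\theta|^4$.

Since $s-U$ vanishes when $Q\notin J$, Cauchy–Schwarz yields

$$\frac{\mathbb E_\theta[Q(V_i-V_{i^*})]}{\Delta_i}=-1+\mathbb E[Q\langle x_i,W\rangle s]\ge-1+\langle Kx_i,\theta\rangle-C\sqrt H\varrho.\tag{6}$$

**Step 2: the information in the reads.** Stop the algorithm after at most $4T$ reads. Let $\mathcal G$ be generated by its seed, all the $Q^{(j)}$, and its transcript. Let $\tau_j$ count its reads at coordinate $j$, and define under $P$

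$$m_j=\mathbb E[W^{(j)}\mid\mathcal G],\qquad M=\sum_j\mathbb E[\phi(Q^{(j)})^2m_jm_j^T].$$

Fix $j$ and condition on all query entries, with $Q^{(j)}\in J$. Treat the other coordinates as part of the seed. The reads at coordinate $j$ then form a measurement procedure for a log-concave vector with covariance at most $CI$. Theorem 5 and Jensen's inequality give $\mathbb E[\phi(Q^{(j)})^2|m_j|^2]\le C\,\mathbb E[\tau_j]$. Summing over $j$, we obtain

$$\mathrm{tr}M\le CT.\tag{7}$$

**Step 3: the divergence.** By induction on the reads, the coordinates remain independent given the transcript, and each is conditioned only on its own observations. The likelihood ratio of the transcript is therefore $\prod_j(1+S_j)$, where $S_j=\mathbb E[s^{(j)}\mid\mathcal G]$.

Let $O_j=\{\tau_j\ge1\}$. This event is independent of $Z^{(j)}$ given the query entries, and $\sum_j\mathbb P(O_j)\le T$. We have $S_j=0$ off $O_j$ and $\mathbb E[S_j]=0$. Also $\sum_j\mathbb E|S_j|\le CT$. Hence the Kullback–Leibler divergence from the transcript under $P$ to that under $P_\theta$ is

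$$\mathrm{KL}=\sum_j\mathbb E[g(S_j)].$$

For $x\ge-1/2$ we have $g(x)\le x^2$. By Jensen's inequality,

$$\mathbb E[S_j^2]\le2\,\mathbb E[\phi(Q^{(j)})^2\langle\theta,m_j\rangle^2]+2\varrho^2\mathbb P(O_j).$$

The event $B_j=\{S_j<-1/2\}$ is empty in case (i). In case (ii), $\mathbb P(B_j)\le16\,\mathbb E[S_j^4]\le C|\theta|^4\mathbb P(O_j)$. Convexity of $g$ and Cauchy–Schwarz then give

$$\mathbb E[g(S_j)\mathbf 1_{B_j}]\le\mathbb E[g(s^{(j)})\mathbf 1_{B_j}]\le C|\theta|^4\,\mathbb P(O_j).$$

In both cases, therefore,

$$\mathrm{KL}\le2\theta^TM\theta+C\varrho^2T.\tag{8}$$

**Step 4: the ellipsoid.** Set $\theta_0=c/\ln(2+H)$ in case (i), and $\theta_0=c(1+H)^{-1/4}$ in case (ii). For $c$ small enough and $|\theta|\le\theta_0$, the error term in (6) is at most $1/2$, and the last term in (8) is at most $\Lambda/8$.

Suppose that $|\theta|\le\theta_0$ and $\langle Kx_i,\theta\rangle=2$ for some $i\ne i^*$. By (6), $i^*$ is not optimal under $P_\theta$. The stopped algorithm thus returns $i^*$ with probability at most $\delta$ under $P_\theta$. Under $P$, it does so with probability at least $3/4-\delta\ge1/2$, by Markov's inequality. Data processing gives

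$$\mathrm{KL}\ge\Lambda/2-\ln2\ge\Lambda/4,$$

and (8) gives $\theta^TM\theta\ge\Lambda/16$.

Let $N=16M/\Lambda+I/\theta_0^2$. We have shown that $\theta^TN\theta\ge1$ whenever $\langle Kx_i,\theta\rangle=2$, whatever the norm of $\theta$. By homogeneity, $4K^{-1}NK^{-1}\succeq x_ix_i^T$ for every $i\ne i^*$. Definition 7, the bound $K\succeq cI$, and (7) now give

$$H\le C\,\mathrm{tr}N\le C\Big(\frac T\Lambda+\frac n{\theta_0^2}\Big).$$

Substituting $\theta_0$ proves both parts. □

## E A PROOF FOR THEOREM 10 (THE UPPER BOUND)

### E.1 Optimal Weights and Determinantal Sets

We work on the span of the $x_i$, since the case where all of them vanish is trivial. Let a probability vector $p$ maximize $\mathrm{tr}K_p^{1/2}$, where $K_p=\sum_ip_ix_ix_i^T$.

The matrix $K_p$ is invertible. Otherwise, moving mass $\varepsilon$ to a vector outside its range would gain order $\sqrt\varepsilon$ and lose only $O(\varepsilon)$. The first-order condition is $x_i^TK_p^{-1/2}x_i\le\mathrm{tr}K_p^{1/2}$. Thus $M=(\mathrm{tr}K_p^{1/2})K_p^{1/2}$ is feasible in Definition 7.

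For any feasible $M'$, Cauchy–Schwarz gives

$$\mathrm{tr}M=(\mathrm{tr}K_p^{1/2})^2\le\mathrm{tr}M'\cdot\mathrm{tr}(K_pM'^{-1})\le\mathrm{tr}M'.$$

So $M$ is optimal, and $M^2=\sum_iw_ix_ix_i^T$ with $w=Hp$.

Let $S_l\sim\mathrm{DPP}(4^{-l}w)$, and let $\Pi_S$ be the projection onto the span of $\{x_i:i\in S\}$. Expand $\det(I+4^{-l}M^2+xx^T)$ once by Cauchy–Binet and once by the matrix determinant lemma. Comparing the results gives the known identity (see Dereziński et al., 2020)

$$\mathbb E|x-\Pi_{S_l}x|^2=x^T(I+4^{-l}M^2)^{-1}x.$$

The selected vectors are linearly independent, so $\mathbb E|S_l|=\mathrm{tr}\,M^2(M^2+4^lI)^{-1}$. For $\lambda>0$ we have $\sum_{l\in\mathbb Z}2^l/(\lambda^2+4^l)\le4/\lambda$. Therefore

$$\sum_{l\ge1}2^l\,\mathbb E|S_l|\le4H,\qquad\sum_{l\ge0}2^{-l}\,\mathbb E|x_i-\Pi_{S_{l+1}}x_i|^2\le8x_i^TM^{-1}x_i\le8.\tag{9}$$

In particular, almost surely only finitely many $S_l$ are nonempty.

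### E.2 δ-Correctness

Condition on the first $N$ coordinates of a trial. The coefficients defining $\xi_i$ telescope to $e_i$. Given the sets $S_l$, the variable $\xi_i$ therefore has mean $(\mu_i-\mu_h)/\hat\Delta_i$. It is a sum of independent variables of kurtosis at most $\kappa$, so its own kurtosis is at most $\kappa$, because $\kappa\ge3$.

For a centered variable $\zeta$ with variance $\sigma^2>0$ and kurtosis at most $\kappa$, Hölder's inequality gives $\mathbb E|\zeta|\ge\sigma/\sqrt\kappa$. Also $\frac12\mathbb E|\zeta|\le\sigma\,\mathbb P(\zeta>0)^{1/2}$. Hence $\mathbb P(\zeta\ge0)\ge1/(4\kappa)$, which holds trivially if $\sigma=0$.

If $h$ is not optimal, some $i$ thus has $\xi_i\ge0$ with probability at least $1/(4\kappa)$ in each repetition. By the Chernoff bound, the trial accepts with probability at most $e^{-R/(32\kappa)}\le\eta$. A union bound over the trials proves $\delta$-correctness.

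### E.3 Sample Complexity

Let the law be log-concave, and use the normalization and notation of Section D. Least squares gives $\hat a=a+L\alpha$, $\hat b=b+L\alpha'$, and $\hat\Sigma=L\hat CL^T$. As $N\to\infty$, the law of large numbers gives $\alpha,\alpha'\to0$ and $\hat C\to I$. Moreover,

$$X=\mu+L\big(QZ-\alpha(Q-\mathbb EQ)-\alpha'(Q^2-1)\big),$$

and $\mathbb E[Q^2ZZ^T]\preceq CI$ by Cauchy–Schwarz and (1). With probability tending to one, therefore,

$$h=i^*,\qquad\Delta_i/2\le\hat\Delta_i\le2\Delta_i,\qquad\hat C\preceq2I,\qquad\mathrm{Cov}(X)\preceq C\hat\Sigma.\tag{10}$$

Assume (10). If $M$ is optimal for the $x_i$, then $4\hat C^{1/2}M\hat C^{1/2}$ is feasible for the plug-in vectors, up to an isometry. The plug-in value of $H$ is thus at most $8H$. Each $Y_k$ takes two reads, and $\sum_{l\ge1}2^l|U_l|\le2\sum_{l\ge1}2^l|S_l|$. By (9), one repetition has expected cost at most $C\gamma(H+n)$.

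The level-$l$ term of $\xi_i$ has conditional variance at most

$$\frac C{\gamma2^l}\,|\Pi_{U_l}\hat x_i-\Pi_{U_{l+1}}\hat x_i|^2\le\frac C{\gamma2^l}\,|\hat x_i-\Pi_{S_{l+1}}\hat x_i|^2.$$

By (9), $\mathrm{Var}\,\xi_i\le C/\gamma$, while $\mathbb E\xi_i\le-1/2$. For $\gamma$ large enough, Chebyshev's inequality gives $\mathbb P(\xi_i\ge0)\le1/(16\kappa)$. The Chernoff bound and a union bound show that the trial rejects with probability at most $ne^{-R/(48\kappa)}\le\eta$.

For all sufficiently small $\delta$, each trial therefore satisfies (10) and accepts with probability at least $7/8$, independently of the other trials. On the event (10), the expected cost of trial $s$ is at most $sT_1$, where

$$T_1=n\lceil\sqrt{\ln(1/\delta)}\rceil+C(H+n)\ln(2n/\delta).$$

If trial $s$ is the first to satisfy (10) and accept, the total cost is at most $2^s$ times its own cost. Hence

$$T_\delta\le\sum_{s\ge1}8^{-(s-1)}2^s\,sT_1\le CT_1.$$

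Dividing by $\ln(1/\delta)$ and letting $\delta\to0$ completes the proof. □
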